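# The largest class of kernel functions for an $\mathcal O(n)$ full-Newton step infeasible interior-point method with centering in every iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Cho proved an $\mathcal O(n\log(n/\epsilon))$ iteration bound for a full-Newton step infeasible interior-point method for linear optimization whose feasibility step comes from a $(1/t^2)$-bounded kernel function. We determine how far this class can be enlarged. The barrier update and the threshold may depend on the kernel function and on $n$, but not on the data or on $\epsilon$. When every iteration contains a centering step, a continuously differentiable kernel function $\psi$ attains the bound for some parameters if and only if $\psi'$ satisfies a Hölder condition at the single point $t=1$. This follows from upper and lower bounds that hold for every kernel function. They also yield explicit kernel functions for which the optimal number of Newton steps per digit has exact order $n\log n$, has exact order $n^{1+a}$ for any given $a>0$, or exceeds $2^n$. If centering may be skipped and the threshold is at most $1/24$, these examples and the sufficiency remain valid, and we prove that the Hölder condition is necessary to the right of $t=1$.

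*2020 Mathematics Subject Classification.* 90C51, 90C05, 90C60.

*Key words and phrases.* Linear optimization, infeasible interior-point method, kernel function, lower bound, Hölder condition.

## 1. Introduction

We study the linear optimization (LO) problem

$$\min\{c^Tx:\ Ax=b,\ x\ge0\}\tag{1.1}$$

together with its dual

$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},\tag{1.2}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$.

Polynomial interior-point methods for these problems go back to Karmarkar [3] in 1984. Infeasible interior-point methods (IIPMs) need no feasible starting point. Kojima, Megiddo and Mizuno [4] proved their global convergence in 1993, and Mizuno [8] obtained polynomial bounds in 1994. In 2006, Roos [10] gave an $\mathcal O(n\log(n/\epsilon))$ IIPM that uses only full steps. Each of its iterations consists of a feasibility step and a few centering steps. In 2009, Liu, Sun and Tian [7] derived the feasibility step from a kernel function. In 2010, Gu and Roos [2] refuted a conjecture of [10] that would have lowered the factor $n$ to $\sqrt n$.

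In 2024, Lee and Cho [5] proved the same bound for all $(1/t^2)$-bounded kernel functions. Unlike self-regular [9] and eligible [1] kernel functions, these need only one continuous derivative. Recently, Lee and Yun [6] treated a large class of algebraically transformed directions for complementarity problems. The conditions in [5] and [6] are sufficient ones, and both force the function defining the direction to be $\mathcal O(|t-1|)$ near $t=1$. We know of no earlier lower bound that excludes a kernel function from this method.

Here we find a necessary and sufficient condition. Let $\Gamma_\psi(n)$ be the best factor in front of the logarithm in the worst-case number of Newton steps. It is optimized over all barrier updates and thresholds that depend only on $\psi$ and $n$. Let $D_\psi(r)$ be the least integer $d\ge0$ such that $|t-1|\le r^{-2^d}$ implies $|\psi'(t)|\le1/r$. For the method that centers at least once per iteration, we prove that

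$$c_0\,n\big(D_\psi(\sqrt n/10)-C_0\big)\le\Gamma_\psi(n)\le C_0\,n\min\big\{D_\psi(n)+1,\ D_\psi(20\sqrt n)+\log\log n\big\}$$

for every kernel function and all $n\ge n_0$, where $c_0,C_0,n_0$ are absolute constants. This has three consequences.

- $\Gamma_\psi(n)=\mathcal O(n)$ if and only if $|\psi'(t)|\le K|t-1|^\gamma$ near $t=1$ for some $K,\gamma>0$.
- The exponent $2$ in "$(1/t^2)$-bounded" may be replaced by $q=q(n)\ge2$ without losing this order if and only if $q$ is polynomially bounded.
- Continuous differentiability alone does not give a polynomial bound, however the two parameters are chosen.

The lower bound combines three examples. The first forces a small threshold, the second forces a small barrier update, and on the third every iteration needs many centering steps. We also treat the version in which centering may be skipped, with threshold at most $1/24$. There the upper bound is unchanged, but our lower bound uses only the values of $\psi'$ to the right of $1$.

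Section 2 states the method, and Section 3 defines the new class. Section 4 collects technical lemmas. Sections 5 and 6 analyze the feasibility step and the centering steps. Section 7 proves the complexity results, and Section 8 lists what remains open.

We write $e$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. Products, quotients and functions of vectors are taken componentwise. Data are real and arithmetic is exact. Implied constants are absolute, except in statements about one fixed kernel function.

## 2. Infeasible interior-point method

An *instance* is a tuple $(A,b,c,\zeta)$ with $\zeta>0$ such that (1.1) and (1.2) have an optimal solution $(x^*,y^*,s^*)$ with $\|x^*+s^*\|_\infty\le\zeta$. Put

$$r_b^0:=b-\zeta Ae,\qquad r_c^0:=c-\zeta e,\qquad R:=\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}.$$

For $x,s>0$ and $\mu>0$, let $v:=\sqrt{xs/\mu}$ and $\delta:=\frac12\|v-v^{-1}\|$. Note that $\|v-e\|\le2\delta$. For a kernel function $\psi$, the feasibility step of [5] solves

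$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad s\Delta x+x\Delta s=-\mu v\psi'(v),\tag{2.1}$$

and a centering step solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu e-xs.\tag{2.2}$$

We call both kinds *Newton steps*.

> **Algorithm 1.** Input: $\epsilon>0$, barrier update $\theta\in(0,1)$, threshold $\tau>0$.
>
> Set $x=s=\zeta e$, $y=0$, $\mu=\zeta^2$, $\nu=1$.
>
> While $\max\{x^Ts,\|b-Ax\|,\|c-A^Ty-s\|\}>\epsilon$, perform the following iteration.
>
> 1. Take the full step (2.1).
> 2. Multiply $\mu$ and $\nu$ by $1-\theta$.
> 3. Take the full step (2.2), and repeat it until $\delta\le\tau$.

*Algorithm 1′* is the same method with $\tau\le1/24$ and with line 3 skipped if $\delta\le\tau$ already holds. The pseudocode of [5] allows this skip. The analysis there assumes $x^Ts=n\mu$ at the start of an iteration [5, Lemmas 5.3 and 5.4], which is what a centering step provides. We therefore treat both versions. The parameters in [5] are $\theta=1/(16n)$ and $\tau=1/24$.

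**Definition 2.1.** A pair $(\theta,\tau)$ is *admissible* for $\psi$ and $n$ if, for every instance with $n$ variables and every $\epsilon>0$, the algorithm keeps $x,s>0$ and terminates. We let $\Gamma_\psi(n)$ be the infimum of all $\Gamma$ such that, for some admissible pair, Algorithm 1 takes at most $\Gamma\log(R/\epsilon)$ Newton steps on every such instance for every $\epsilon\le R/2$. The corresponding quantity for Algorithm 1′ is $\Gamma'_\psi(n)$.

**Lemma 2.2** (Corollary 2.4 in [10]). *If $x,s>0$ and $\delta\le1/\sqrt2$, then a centering step gives a positive iterate with proximity at most $\delta^2$.*

Dividing $b$, $c$ and $\zeta$ by $\zeta$ rescales the iterates and leaves $v$ unchanged. So we take $\zeta=1$ when analyzing steps. Then $\mu=\nu$, and with $\mathcal L:=\ker A$ every iterate satisfies

$$x\in\bar x+\mathcal L,\quad s\in\bar s+\mathcal L^\perp,\quad\text{where }\bar x:=\nu e+(1-\nu)x^*,\ \ \bar s:=\nu e+(1-\nu)s^*.\tag{2.3}$$

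## 3. New class of kernel functions

As in [5], a *kernel function* is a strictly convex, continuously differentiable function $\psi:(0,\infty)\to[0,\infty)$ with $\psi(1)=\psi'(1)=0$ that tends to infinity at $0$ and at $\infty$. For $0<h<1$, put

$$\omega(h):=\max\{\psi'(1+h),\,-\psi'(1-h)\}.$$

This function is increasing and tends to $0$ with $h$.

**Definition 3.1.** We call $\psi$ a *Hölder kernel function* if there are $K,\gamma>0$ such that $\omega(h)\le Kh^\gamma$ for $0<h\le1/2$. We call it *right Hölder* if this holds with $\psi'(1+h)$ in place of $\omega(h)$.

**Definition 3.2.** For $r\ge2$, $D_\psi(r)$ is the least integer $d\ge0$ with $\omega(r^{-2^d})\le1/r$. The number $D^+_\psi(r)$ is defined in the same way with $\psi'(1+h)$ in place of $\omega(h)$.

**Lemma 3.3.** *If $\psi$ is Hölder, then $D_\psi$ is bounded. Conversely, if the sequence $D_\psi(\sqrt n/K)$ is bounded for some $K>0$, then $\psi$ is Hölder. The same holds for $D_\psi^+$ and the right Hölder condition.*

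*Proof.* Let $\omega(h)\le Kh^\gamma$ with $K\ge1$. Then $\omega(r^{-2^d})\le1/r$ for all $r\ge2$ as soon as $\gamma2^d\ge1+\log_2K$.

Conversely, let $r_n=\sqrt n/K$ and $D_\psi(r_n)\le d$ for large $n$. For small $h$, choose $n$ with $r_{n+1}^{-2^d}<h\le r_n^{-2^d}$. Then $\omega(h)\le1/r_n\le2/r_{n+1}\le2h^{2^{-d}}$. The one-sided case is identical. ∎

**Example 3.4.** For $q\ge2$, let $\psi_q$ be the self-regular kernel function [9] with $\psi_q'(t)=t-t^{-q}$. Call $\psi$ *$(1/t^q)$-bounded* if $\varphi'(t):=t-\psi'(t)$ satisfies

$$1\le\varphi'(t)\le t^{-q}\ \ (t\le1),\qquad t^{-q}\le\varphi'(t)\le t\ \ (t>1),\qquad\inf_{t>0}t\varphi'(t)>3/10 .$$

The class of [5] is the case $q=2$. Every such function has $|\psi'|\le|\psi_q'|$. Bernoulli's inequality then gives $\omega(h)\le3qh$ for $qh\le1/2$, so

$$D_\psi(r)\le\log_2(1+\log q/\log r)+\mathcal O(1).$$

The member $\hat\psi_q$ with $\varphi'(t)=\max\{t^{-q},1\}$ has $\omega(h)\ge qh$ for all $h$, and so does $\psi_q$. For these two functions the displayed estimate is an equality.

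**Example 3.5.** Let $f:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $f(0)=0$. Then

$$\psi_f'(t):=t-1/t+\operatorname{sign}(t-1)\,f(|t-1|),\qquad\psi_f(1):=0,$$

defines a kernel function. For $h\le1/2$ we have $f(h)\le\psi_f'(1+h)\le\omega(h)\le f(h)+3h$. Hence, for $r\ge6$, both $D_{\psi_f}(r)$ and $D^+_{\psi_f}(r)$ lie between the least $d$ with $f(r^{-2^d})\le1/r$ and the least $d\ge1$ with $f(r^{-2^d})\le1/(2r)$. Since $\log\log r^{2^d}=d\log2+\log\log r$, we obtain the following orders as $r\to\infty$.

| $f(h)$ for small $h>0$ | $D_{\psi_f}(r)$ and $D^+_{\psi_f}(r)$ |
|---|---|
| $f_1(h)=1/\log(1/h)$ | $\Theta(\log r)$ |
| $f_2(h)=(\log\log(1/h))^{-1/(2a)}$, $a>0$ | $\Theta(r^{2a})$ |
| $f_3(h)=(\log\log\log(1/h))^{-1/3}$ | $\Omega(\exp(r^3))$ |

We take each $f_i$ constant outside a small interval $[0,h_0]$. Shrinking $h_0$ brings $\psi_{f_i}'$ uniformly as close as desired to the derivative $t-1/t$ of the logarithmic kernel function.

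## 4. Technical lemmas

**Lemma 4.1.** *Let $x,s,x',s'>0$ and $\mu>0$. Put $v=\sqrt{xs/\mu}$, $w=\sqrt{x's'/\mu}$ and $\xi=\sqrt{x's/(xs')}$. Then $x'/x=w\xi/v$, $s'/s=w/(v\xi)$, and*

$$Q:=\sum_iv_iw_i(\xi_i+\xi_i^{-1}-2)=\|v-w\|^2-(x'-x)^T(s'-s)/\mu .$$

*Proof.* The first two identities follow from the definitions. They give $(x'-x)(s'-s)/\mu=v^2+w^2-vw(\xi+\xi^{-1})$. Now sum the components. ∎

Define the linear function $G(x,s):=(e-s^*)^Tx+(e-x^*)^Ts$. Part (i) of the next lemma is the standard estimate of [10, Section 4.6].

**Lemma 4.2.** *Let $x,s>0$ satisfy (2.3), with $\mu=\nu\le1$.*

*(i) $0\le G(x,s)\le e^T(x+s)\le n+\|v\|^2$.*

*(ii) If $(x',s')$ satisfies (2.3) with $(1-\theta)\nu$ in place of $\nu$, then*

$$-(x'-x)^T(s'-s)/\nu\le\theta\big(G(x',s')-G(x,s)\big)+\theta^2n .$$

*Proof.* (i) The first two inequalities hold because $0\le x^*,s^*\le e$. Since $(x-\bar x)^T(s-\bar s)=0$,

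$$\nu e^T(x+s)\le\bar s^Tx+\bar x^Ts=x^Ts+\bar x^T\bar s.$$

Here $x^Ts=\nu\|v\|^2$ and $\bar x^T\bar s=\nu^2n+\nu(1-\nu)e^T(x^*+s^*)\le\nu n$.

(ii) The vectors $x'-x+\theta\nu(e-x^*)\in\mathcal L$ and $s'-s+\theta\nu(e-s^*)\in\mathcal L^\perp$ are orthogonal. Expand their product and use $\nu(e-x^*)^T(e-s^*)\le n$. ∎

For $0\ne u\in\mathbb R^n$, let $P(u)$ be an instance with

$$\ker A=\operatorname{span}\{u\},\qquad b=Ae,\qquad c=0,\qquad\zeta=1 .$$

It has the optimal solution $(e,0,0)$, and $R=n$. On $P(u)$ we write $\tilde s:=s/\mu$. Then $v^2=x\tilde s$, and (2.3) says that $x\in e+\operatorname{span}\{u\}$ and $u^T\tilde s=u^Te$.

**Lemma 4.3.** *On $P(u)$, both kinds of Newton step solve a system*

$$\Delta x=tu,\qquad u^Tp=0,\qquad\tilde s\Delta x+xp=\rho,\tag{4.1}$$

*whose solution satisfies*

$$t\sum_iu_i^2\tilde s_i/x_i=u^T(\rho/x).\tag{4.2}$$

*A centering step has $\rho=e-v^2$ and leads to $(x+\Delta x,\ \tilde s+p)$. A feasibility step has $\rho=\theta v^2-v\psi'(v)$ and, after the update of $\mu$, leads to $(x+\Delta x,\ \tilde s+p/(1-\theta))$. If $\|u\|=1$, the first feasibility step gives*

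$$x=e+\alpha u,\qquad\tilde s=\frac{e-\alpha u}{1-\theta},\qquad\alpha:=\theta u^Te.\tag{4.3}$$

*Proof.* Put $p=\Delta s/\mu$ in (2.2). In (2.1) we have $r_b^0=0$ and $r_c^0=-e$, so $p=\Delta s/\mu+\theta\tilde s$ satisfies $u^Tp=0$. This gives (4.1) and the updates. Dividing the last equation of (4.1) by $x$ and multiplying by $u^T$ gives (4.2). Finally, (4.3) is the case $x=\tilde s=e$, $\rho=\theta e$. ∎

The next lemma shows that many small values of $\psi'$ can add up in one coordinate.

**Lemma 4.4.** *Let $\|u\|=1$, $u_1\ge0.4$ and $\theta u^Te\le0.01$. Suppose that an iteration on $P(u)$ starts with*

$$|x_i-1|\le0.01,\qquad|v_i^2-1|\le0.011,\qquad u_i(v_i-1)\ge0\qquad\text{for all }i.$$

*If its feasibility step keeps $x_1>0$, then $\sum_i|u_i\psi'(v_i)|\le2.8$.*

*Proof.* By (4.2) and the sign condition,

$$t\sum_iu_i^2v_i^2/x_i^2=\theta u^Te-\sum_i|u_i\psi'(v_i)|\,v_i/x_i .$$

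The sum on the left is at most $1.04$, and $v_i/x_i\ge0.98$. From $x_1+tu_1>0$ we get $t>-2.525$. Hence $0.98\sum_i|u_i\psi'(v_i)|\le0.01+2.525\cdot1.04$. ∎

## 5. Feasibility step

We first derive two necessary conditions for admissibility. Throughout, $\tau_0:=\min\{\tau,\theta^2\}$.

**Lemma 5.1.** *Let $(\theta,\tau)$ be admissible for Algorithm 1, or admissible for Algorithm 1′ with $\tau\le\theta/3$. Then, for every integer $1\le M\le(n-1)/2$,*

$$\omega\Big(\frac{\tau_0}{600\sqrt M}\Big)\le\frac7{\sqrt M}.$$

*Proof.* For $1\le\lambda\le1+M^{-1/2}$, consider the unit vector

$$u=\frac1{\sqrt{2+\lambda^2}}\Big(1,\ \underbrace{M^{-1/2},\dots,M^{-1/2}}_{M},\ \underbrace{-\lambda M^{-1/2},\dots,-\lambda M^{-1/2}}_{M},\ 0,\dots,0\Big).$$

At the two ends of this range, $u^Te$ equals $1/\sqrt3$ and $0$. So we can choose $\lambda$ with $u^Te=\tau_0/(100\theta^2)\le0.01$. Then $u_1\ge0.4$, and the next $2M$ entries have modulus at least $0.4/\sqrt M$.

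Run the algorithm on $P(u)$ with small $\epsilon$. The first feasibility step gives (4.3) with $0<\alpha\le\theta/100$. There $v_1^2\ge1+0.99\theta$, so $\delta>\theta/3$. Thus a centering step follows in both algorithms.

For this step, $u^T(\rho/x)=u^T(x^{-1}-e)=-\alpha\sum_iu_i^2/x_i$. By (4.2), $\Delta x=-t_0u$ with

$$\frac{t_0}{\alpha(1-\theta)}=\frac{\sum_iu_i^2/x_i}{\sum_iu_i^2(1-\alpha u_i)/x_i}\in\Big[\frac1{1.01},\frac1{0.99}\Big].$$

Moreover $p=x^{-1}-\tilde s+t_0\tilde su/x$, so

$$|(1-\theta)p_i+\theta|=\Big|(1-\theta)\Big(\frac1{x_i}-1\Big)+\alpha u_i+\frac{t_0u_i(1-\alpha u_i)}{x_i}\Big|\le4\alpha\le0.04\,\theta .$$

After the step, $v^2-e=p\,\Delta x$. Since $\alpha\theta=\tau_0/100$, this gives

$$v_i^2-1=\chi_i\tau_0u_i/100\qquad\text{with }0.9\le\chi_i\le1.1 .$$

In particular $\delta\le\tau$, and the first iteration ends.

The new point has $x=e+(\alpha-t_0)u$ and satisfies the hypotheses of Lemma 4.4. Put $h=\tau_0/(600\sqrt M)$. Then $v_i\ge1+h$ on the first group of $M$ coordinates and $v_i\le1-h$ on the second. The second feasibility step keeps $x_1>0$, so $0.4\sqrt M\,\omega(h)\le2.8$. ∎

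The second example has a center with components of order $n\zeta$, the phenomenon behind the counterexample of Gu and Roos [2]. We place that center at a value of $\nu$ that the algorithm visits.

**Lemma 5.2.** *Let $(\theta,\tau)$ be admissible for either algorithm, with $\tau\le1/24$. For every integer $M\ge1$,*

$$\theta\le15MB/n,\qquad\text{where }B:=1+\omega(2\tau/\sqrt M).$$

*Proof.* We may assume that $\sigma:=n/(3M)\ge5$. Split the indices into groups $I_1,I_2,I_3$ of sizes $M,M,n-2M$. A triple will denote a vector that is constant on each group. Let $\nu=\eta^2=(1-\theta)^j$ with $\eta>0$, and define $\beta$ by

$$M(1-1/\sigma)(\sigma-\eta^2)+M\beta(1-\eta)=(n-2M)(1-\eta)^2.\tag{5.1}$$

As $j\to\infty$, $\beta\to2\sigma-1$. Fix $j$ so large that $\beta\ge\sigma$ and $\chi:=(\eta-\eta^2+\beta\eta)/(1-\eta^2)\in(0,1)$. Put

$$x^*=(0;\chi;0),\qquad\ell=\big(-\eta^2(1-1/\sigma);\ -\beta\eta;\ \eta-\eta^2\big).$$

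Take $\ker A=\operatorname{span}\{\ell\}$, $b=Ax^*$, $c=0$ and $\zeta=1$. This is an instance with $s^*=0$.

The vectors $\hat x=(\eta^2/\sigma;\eta;\eta)$ and $\hat s=(\sigma;\eta;\eta)$ satisfy $\hat x\hat s=\nu e$. They also satisfy (2.3): we have $\hat x=\bar x+\ell$, and (5.1) says that $\ell^T(\hat s-\nu e)=0$.

Let $(x,s)$ be the iterate after $j$ iterations, for small $\epsilon$. Then $\|v-e\|\le1/12$. Lemma 4.1 with $(x',s')=(\hat x,\hat s)$ gives $Q=\|v-e\|^2\le1/144$. Hence $\xi_i\ge0.9$ and $x_i=\hat x_iv_i/\xi_i\le1.21\,\hat x_i$.

The Newton directions are unique, so by symmetry $x$ and $s$ are constant on each group. Thus $|v_i-1|\le2\tau/\sqrt M$ on $I_1\cup I_2$.

In the next feasibility step, $\Delta x_i/x_i$ and $\Delta s_i/s_i$ both exceed $-1$, and their sum is $-\psi'(v_i)/v_i$. Therefore

$$|\Delta x_i|\le1.1Bx_i\le2B\hat x_i\qquad(i\in I_1\cup I_2).$$

On the other hand, $\Delta x=-\theta\eta^2(e-x^*)+t\ell$ for some $t$. An index in $I_2$ gives $|t|\beta\eta\le2B\eta+\eta^2$, so $|t|\le3B/\sigma$. An index in $I_1$ then gives $\theta\le2B/\sigma+|t|\le5B/\sigma$. ∎

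We turn to a sufficient condition. Write $(x^f,s^f)$ for the iterate after a feasibility step, and $v^f,\delta^f$ for its scaled vector and proximity after the update of $\mu$.

With a threshold that is a negative power of $n$, a constant bound on $\delta^f$ would cost a factor $\log\log n$. We remove this factor by showing that $\delta^f$ is rarely large. Counting difficult iterations with a potential is a familiar device; see, for example, [11].

**Lemma 5.3.** *Let $n\ge400$, $20\sqrt n\le r\le n$, $\theta=1/(16n)$ and $\tau=\frac12r^{-2^{D_\psi(r)}}$. The following hold for both algorithms on every instance.*

*(i) All iterates are positive, and $\delta^f\le1/10$ in every iteration.*

*(ii) If $r=n$, then $\delta^f=\mathcal O(n^{-1/2})$ in all but at most $\sqrt n+2J/\sqrt n$ of the first $J$ iterations.*

*Proof.* (i) Suppose that an iteration starts with $x,s>0$ and $\delta\le\tau$. Then

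$$\|v-e\|\le2\tau\le1/r\le1/400,\qquad\|\psi'(v)\|\le\sqrt n\,\omega(2\tau)\le\sqrt n/r\le1/20 .$$

In particular $\|v\|^2\le1.001n$, and Lemma 4.2(i) gives $e^T(x+s)\le2.001n$.

Put $d_x=v\Delta x/x$, $d_s=v\Delta s/s$ and $E=\|d_x\|^2+\|d_s\|^2$. Then $d_x+d_s=-\psi'(v)$. Also $|\Delta x_i|\le1.003\,x_i\sqrt E$, and likewise for $\Delta s_i$. By Lemma 4.2(ii),

$$E=\|\psi'(v)\|^2-\frac{2\Delta x^T\Delta s}\nu\le\frac1{400}+2\theta G(\Delta x,\Delta s)+2\theta^2n\le0.003+0.26\sqrt E .$$

Hence $\sqrt E\le0.28<\min_iv_i$, so $x^f,s^f>0$. Next,

$$(1-\theta)\big((v^f)^2-e\big)=v^2-e-v\psi'(v)+d_xd_s+\theta e .$$

The terms $v^2-e$, $v\psi'(v)$, $d_xd_s$ and $\theta e$ have norms at most $2.01/r$, $1.003\sqrt n/r$, $E/2$ and $\sqrt n/(16r)$, respectively. Thus $\|(v^f)^2-e\|\le1.2\sqrt n/r+0.51E\le0.11$, and

$$\delta^f=\tfrac12\big\|\big((v^f)^2-e\big)/v^f\big\|\le\sqrt n/r+E/2\le1/10.\tag{5.2}$$

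By Lemma 2.2 the iteration ends with a positive iterate satisfying $\delta\le\tau$. Induction proves (i).

(ii) Let $(x^+,s^+)$ be the iterate at the end of the iteration, with scaled vector $v^+$. Apply Lemma 4.1 to $(x,s)$ and $(x^+,s^+)$ with the old value of $\mu$. Then $w=\sqrt{1-\theta}\,v^+$ and $\|v-w\|\le2/n+\theta\sqrt n\le n^{-1/2}$. Lemma 4.2(ii) gives

$$0\le Q\le2/n+\theta\big(G(x^+,s^+)-G(x,s)\big).$$

Since $0\le G\le2.001n$, the values of $Q$ in the first $J$ iterations sum to at most $2J/n+1$. So at most $\sqrt n+2J/\sqrt n$ of them exceed $n^{-1/2}$.

Consider an iteration with $Q\le n^{-1/2}$. Then $\sum_i(\xi_i-1)^2/\xi_i\le1.01Q$, so $\xi_i\in[1/2,2]$ and both $\|\xi-e\|$ and $\|\xi^{-1}-e\|$ are $\mathcal O(n^{-1/4})$. The same bound therefore holds for the norms of

$$\bar d_x:=v(x^+-x)/x=w\xi-v,\qquad\bar d_s:=v(s^+-s)/s=w\xi^{-1}-v .$$

The vectors $\bar d_x-d_x$ and $\bar d_s-d_s$ are orthogonal, because $x^+-x^f\in\mathcal L$ and $s^+-s^f\in\mathcal L^\perp$. Their sum $\bar d_x+\bar d_s+\psi'(v)$ has norm $\mathcal O(n^{-1/4})$, so each of them does too. Hence $E=\mathcal O(n^{-1/2})$, and (5.2) proves (ii). ∎

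## 6. Centering steps

A small threshold does not by itself force many centering steps. The term $\psi'(v)$ might steer the iterate to a point from which one centering step is exact. We rule this out with an instance on which Newton's method has a closed form. The instance is tuned so that every iteration ends with an error in a prescribed interval, on which $\psi'$ cannot cause such a cancellation.

**Lemma 6.1.** *There is an absolute constant $\theta_0\in(0,1/100]$ with the following property. Let $n\ge3$, let $k\ge5$ be an integer, and let $(\theta,\tau)$ be admissible for either algorithm. Suppose that*

$$\theta\le\theta_0,\qquad\tau\le\theta^{100\cdot2^k},\qquad\omega(\tau^{9/8})\le1/10 .$$

*Then there is an instance $P(u)$ on which every iteration contains at least $k$ centering steps.*

*Proof.* **Step 1: the interval.** Let $g(z):=\sqrt{1+z}\,\psi'(\sqrt{1+z})$, which is increasing for $z\ge0$. Consider the three adjacent intervals

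$$W_\lambda:=[\tau^{\lambda+1/8},\tau^{\lambda-1/8}],\qquad\lambda\in\{5/4,\,3/2,\,7/4\}.$$

We can choose $\lambda$ so that one of the following holds:

- (A) $|g-\theta|\ge\theta/2$ throughout $W_\lambda$;
- (B) $|g-\theta|\le\theta/2$ throughout $W_\lambda$.

Indeed, suppose that (B) fails for $\lambda=3/2$. If $g<\theta/2$ somewhere in $W_{3/2}$, then (A) holds on $W_{7/4}$. If $g>3\theta/2$ somewhere in $W_{3/2}$, then (A) holds on $W_{5/4}$.

**Step 2: the instance.** Put $\kappa:=\tau^{\lambda/2^k}$. Then $\kappa\le\theta^{100}$ and $\kappa^2\ge\tau^{1/8}$. Let $\sigma_2$ be the negative root of $\sigma(1-\sigma)=-\kappa$. Let $\sigma_1$ be the larger root of $\sigma(1-\sigma)=\kappa$ in case (A), and the smaller root in case (B). Thus

$$\sigma_2=-\kappa+\kappa^2+\mathcal O(\kappa^3),\qquad\sigma_1=\begin{cases}1-\kappa+\mathcal O(\kappa^2)&\text{in case (A)},\\ \kappa+\kappa^2+\mathcal O(\kappa^3)&\text{in case (B)}.\end{cases}$$

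For $i=1,2$ let $u_i=1/(1-\sigma_i)$ and $w_i=1/\sigma_i$. Let $u_i=0$ for $i\ge3$. Then

$$u_1+w_1=u_1w_1=1/\kappa,\qquad u_2+w_2=u_2w_2=-1/\kappa.\tag{6.1}$$

In particular $(u_1,u_2)$ and $(w_1,w_2)$ are orthogonal. So every iterate on $P(u)$ has

$$x_i=1+\alpha u_i,\qquad\tilde s_i=1+\beta w_i\qquad(i=1,2)$$

for some scalars $\alpha,\beta$.

For $i\ge3$ we always have $x_i=1$, and $\tilde s_i=1$ initially and after every centering step. The following feasibility step gives $v_i^2=1/(1-\theta)$, so $\delta^f\ge\theta/2>\tau$. Hence centering is never skipped.

**Step 3: centering in closed form.** By (6.1), $v_i^2-1=\alpha(1+\beta)u_i+\beta(1+\alpha)w_i$ for $i=1,2$. Write $\Delta x_i=u_i\Delta\alpha$ and $p_i=w_i\Delta\beta$. Comparing the coefficients of $u$ and $w$ in (4.1) gives

$$(1+\beta)\Delta\alpha+\alpha\Delta\beta=-\alpha(1+\beta),\qquad\beta\Delta\alpha+(1+\alpha)\Delta\beta=-\beta(1+\alpha).$$

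So a centering step replaces both $\alpha$ and $\beta$ by $\alpha\beta/(1+\alpha+\beta)$. Let $(\alpha^f,\beta^f)$ be the values after the feasibility step, and put

$$\pi:=\frac{\alpha^f\beta^f}{(1+\alpha^f)(1+\beta^f)},\qquad\pi_l:=\pi^{2^{l-1}}.$$

By induction, after $l\ge1$ centering steps,

$$\alpha=\beta=\frac{\pi_l}{1-\pi_l},\qquad(v_1^2,v_2^2)=(1+z_l,\,1-z_l),\qquad z_l=\frac{\alpha(1+\alpha)}\kappa=\frac{\pi_l}{\kappa(1-\pi_l)^2}.\tag{6.2}$$

The estimates in Step 4 show that no denominator here vanishes.

**Step 4: the feasibility step.** Suppose that an iteration starts with

$$\alpha=\beta=\alpha_0\ge0,\qquad z:=\alpha_0(1+\alpha_0)/\kappa\in W_\lambda\cup\{0\}.\tag{6.3}$$

This is true of the first iteration. It implies $\alpha_0\le\kappa\tau\le\kappa^3$. The right-hand side of (4.1) has

$$\rho_1=\theta(1+z)-g(z),\qquad\rho_2=\theta(1-z)-g(-z).$$

The hypothesis on $\omega$ gives $|\rho_1|,|\rho_2|\le1/8$, and $g(-z)\le0$ gives $\rho_2\ge0.9\theta$.

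Divide the $i$th equation of (4.1) by $u_iw_i$ to get

$$(\sigma_i+\alpha_0)\Delta\alpha+(1-\sigma_i+\alpha_0)\Delta\beta=(-1)^{i+1}\kappa\rho_i\qquad(i=1,2).$$

The determinant is $N=(1+2\alpha_0)(\sigma_1-\sigma_2)$, and

$$\Delta\alpha=\frac\kappa N\big[\rho_1(1-\sigma_2+\alpha_0)+\rho_2(1-\sigma_1+\alpha_0)\big],\qquad\Delta\beta=-\frac\kappa N\big[\rho_1(\sigma_2+\alpha_0)+\rho_2(\sigma_1+\alpha_0)\big].$$

The new values are $\alpha^f=\alpha_0+\Delta\alpha$ and $\beta^f=\alpha_0+\Delta\beta/(1-\theta)$. There are three possibilities.

*Case (A).* Here $|\rho_1|\ge0.4\theta$, also when $z=0$, and $N=1+\mathcal O(\kappa)$. So

$$\alpha^f=\kappa\big(\rho_1+\mathcal O(\kappa)\big),\qquad(1-\theta)\beta^f=-\kappa\big(\rho_2+\mathcal O(\kappa)\big).$$

*Case (B) with $z\in W_\lambda$.* Here $|\rho_1|\le0.6\theta$, so $\rho_2\pm\rho_1\ge0.3\theta$. Also $N=2\kappa(1+\mathcal O(\kappa))$. So

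$$\alpha^f=\frac{\rho_2+\rho_1}2+\mathcal O(\kappa),\qquad(1-\theta)\beta^f=-\kappa\Big(\frac{\rho_2-\rho_1}2+\mathcal O(\kappa)\Big).$$

*Case (B) with $z=0$.* Here $\rho_1=\rho_2=\theta$, $\alpha_0=0$ and $\sigma_1+\sigma_2=2\kappa^2+\mathcal O(\kappa^3)$. So

$$\alpha^f=\theta+\mathcal O(\kappa),\qquad(1-\theta)\beta^f=-\kappa^2\big(\theta+\mathcal O(\kappa)\big).$$

Let $j=1$ in the second possibility and $j=2$ in the other two. Recall that $\kappa\le\theta^{100}$. If $\theta_0$ is small enough, then in all three

$$\kappa^{1.03j}\le\theta^3\kappa^j\le|\pi|\le\kappa^j.\tag{6.4}$$

**Step 5: counting.** Define $l_0\in\{k,k+1\}$ by $j\,2^{l_0-1}=2^k$. Then $\pi_{l_0}$ is an even power of $\pi$, and (6.4) gives

$$\tau^{1.03\lambda}\le\pi_{l_0}\le\tau^\lambda .$$

For $1\le l<l_0$ we have $|\pi_l|\ge\sqrt{\pi_{l_0}}\ge\tau$, because $1.03\lambda<2$. By (6.2), the proximity after $l$ steps is at least $|z_l|/2\ge\tau/(4\kappa)>\tau$. So centering continues.

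After $l_0$ steps,

$$\tau^{\lambda+1/8}\le\pi_{l_0}\le z_{l_0}\le\tau^\lambda/\kappa^2\le\tau^{\lambda-1/8}.$$

Thus $z_{l_0}\in W_\lambda$ and $\delta\le z_{l_0}\le\tau$. The iteration ends after exactly $l_0\ge k$ centering steps, and (6.3) holds again. The lemma follows by induction. ∎

## 7. The complexity analysis

We first combine the three examples.

**Lemma 7.1.** *There are absolute constants $c_1,n_1>0$ with the following property. Let $n\ge n_1$, let $D\ge24$ be an integer, and let $(\theta,\tau)$ be admissible for either algorithm, with $\tau_0\le n^{-2^D}$. Then, on some instance, the algorithm takes at least $c_1nD\log(R/\epsilon)$ Newton steps for every $\epsilon\le R/2$.*

*Proof.* On any $P(u)$, the stopping test is applied at points with $x^Ts\ge0.9n\nu=0.9R\nu$. For Algorithm 1 this follows from $x^Ts=n\nu$, and for Algorithm 1′ from $\|v-e\|\le1/12$. So, if $\theta\le1/2$, the number of iterations is at least

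$$\frac{\log(0.9R/\epsilon)}{2\theta}\ge\frac{\log(R/\epsilon)}{3\theta}.\tag{7.1}$$

This settles the case $\theta\le1/(nD)$.

Otherwise $\theta>n^{-D}$, so $\theta^2>n^{-2^D}$ and $\tau=\tau_0$. Put $k=\lfloor D/2\rfloor$. Since $2^D/D\ge100\cdot2^k$,

$$\tau\le n^{-2^D}\le\min\{\theta^{100\cdot2^k},\ \theta/3,\ n^{-8}\}.$$

Lemma 5.1 with $M=1$ gives $\omega(\tau/600)\le7$. Lemma 5.2 with $M=1200^2$ then gives $\theta\le120\cdot1200^2/n$. In particular $\theta\le\theta_0$ for large $n$.

Lemma 5.1 with $M=4900$ gives $\omega(\tau/42000)\le1/10$, so $\omega(\tau^{9/8})\le1/10$ for $n\ge42000$. Thus Lemma 6.1 applies. On its instance there are at least $k\log(R/\epsilon)/(3\theta)$ Newton steps, by (7.1). ∎

**Theorem 7.2.** *There are absolute constants $c_0,C_0,n_0>0$ such that, for every kernel function $\psi$ and every $n\ge n_0$,*

$$c_0\,n\big(D_\psi(\sqrt n/10)-C_0\big)\le\Gamma_\psi(n)\le C_0\,n\min\big\{D_\psi(n)+1,\ D_\psi(20\sqrt n)+\log\log n\big\}.$$

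*The upper bound also holds for $\Gamma'_\psi(n)$, and it is achieved with $\theta=1/(16n)$.*

*Proof.* *Lower bound.* Let $r=\sqrt n/10$ and $D=D_\psi(r)$. Taking $C_0\ge28$, we may assume that $D\ge28$. Let $(\theta,\tau)$ be admissible. Apply Lemma 5.1 with $M=\lfloor(n-1)/2\rfloor\ge0.49n$. Together with the minimality of $D$, it gives

$$\omega\Big(\frac{\tau_0}{600\sqrt n}\Big)\le\frac1r<\omega\big(r^{-2^{D-1}}\big).$$

For large $n$ we have $600\sqrt n\le n$ and $r\ge n^{1/4}$. Hence

$$\tau_0<600\sqrt n\,r^{-2^{D-1}}\le n^{1-2^{D-3}}\le n^{-2^{D-4}}.\tag{7.2}$$

Now apply Lemma 7.1 with $D-4$ in place of $D$.

*Upper bound.* Use the parameters of Lemma 5.3 with $r\in\{20\sqrt n,\,n\}$, and put $d=D_\psi(r)$. After $j$ iterations, the quantity in the stopping test is at most $1.001(1-\theta)^jR$. So there are $J=\mathcal O(n\log(R/\epsilon))$ iterations.

We have $\tau\ge r^{-2^{d+1}}$ and $\delta^f\le1/10$. By Lemma 2.2, each iteration has at most $d+\mathcal O(\log\log n)$ centering steps. For $r=20\sqrt n$ this is the second bound in the minimum.

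Let $r=n$. If $\delta^f\le n^{-1/4}$, then $d+3$ centering steps suffice. By Lemma 5.3(ii), for large $n$ the total number of Newton steps is at most

$$(d+4)J+\mathcal O\big((\sqrt n+J/\sqrt n)\log\log n\big)=\mathcal O\big((d+1)\,n\log(R/\epsilon)\big).\qquad∎$$

When centering may be skipped, the first example needs a supplement.

**Theorem 7.3.** *For every kernel function $\psi$ there is $K>0$ such that, for all sufficiently large $n$,*

$$\Gamma'_\psi(n)\ge c_0\,n\big(D^+_\psi(\sqrt n/K)-C_0\big).$$

*Proof.* Let $(\theta,\tau)$ be admissible for Algorithm 1′. By Lemma 5.2, $\theta\le K_1/n$ with $K_1=15(1+\omega(1/12))$. Put $M=\lfloor n/(8K_1)\rfloor$, so that $\theta M\le1/8$. We claim that

$$\psi'\Big(1+\frac{\tau_0}{600\sqrt n}\Big)\le\frac7{\sqrt M}.\tag{7.3}$$

Let $u$ be the vector in the proof of Lemma 5.1. If the first iteration on $P(u)$ contains a centering step, that proof applies unchanged and gives (7.3). Suppose that it does not, and let

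$$u'=2^{-1/2}\big(1,\ \underbrace{M^{-1/2},\dots,M^{-1/2}}_M,\ 0,\dots,0\big).$$

The numbers $\alpha=\theta e^Tu$ and $\alpha'=\theta e^Tu'$ satisfy $0<\alpha\le\theta/100$ and $2\theta^2\le\alpha'^2\le2M\theta^2\le\theta/4$.

By (4.3), the first feasibility step gives $v_i^2=(1-\alpha^2u_i^2)/(1-\theta)$ on $P(u)$, and the analogous values on $P(u')$. All these values lie in $[1+\theta/2,\ 1/(1-\theta)]$. On that interval, $\phi(t):=t+1/t-2$ has derivative in $[\theta/2,2\theta]$. Since $4\delta^2=\sum_i\phi(v_i^2)$, the quantity

$$(1-\theta)\big[n\phi(1/(1-\theta))-4\delta^2\big]$$

is at most $2\theta\alpha^2<\theta^3$ on $P(u)$, and at least $\theta\alpha'^2/2\ge\theta^3$ on $P(u')$. So the proximity is smaller on $P(u')$, and centering is skipped there as well.

For large $n$, the second iteration on $P(u')$ satisfies the hypotheses of Lemma 4.4, with $v_i\ge1+\theta/5$ for all $i$. Hence $\sqrt{M/2}\,\psi'(1+\theta/5)\le2.8$, which implies (7.3).

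Choose $K$ so that $7/\sqrt M\le K/\sqrt n$ for large $n$. Put $r=\sqrt n/K$ and $D=D_\psi^+(r)$, and assume as before that $D\ge28$. Then (7.3) gives (7.2), and Lemma 7.1 completes the proof. ∎

**Corollary 7.4.** *Let $\psi$ be a kernel function. Then $\Gamma_\psi(n)=\mathcal O(n)$ if and only if $\psi$ is Hölder. For $\Gamma'_\psi(n)=\mathcal O(n)$, it is sufficient that $\psi$ be Hölder and necessary that it be right Hölder.*

*Proof.* Combine Lemma 3.3 with Theorems 7.2 and 7.3. ∎

**Corollary 7.5.** *Let $q=q(n)\ge2$. Then $\Gamma_\psi(n)=\mathcal O(n)$ holds uniformly over all $(1/t^q)$-bounded kernel functions if and only if $\log q=\mathcal O(\log n)$. The same condition is necessary and sufficient for $\Gamma_{\psi_q}(n)=\mathcal O(n)$.*

*Proof.* The constants in Theorem 7.2 do not depend on $\psi$. Insert the estimates of Example 3.4, using $\hat\psi_q$ and $\psi_q$ for necessity. ∎

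**Corollary 7.6.** *For the kernel functions $\psi=\psi_f$ of Example 3.5, both $\Gamma_\psi(n)$ and $\Gamma'_\psi(n)$ are*

- *$\Theta(n\log n)$ if $f=f_1$;*
- *$\Theta(n^{1+a})$ if $f=f_2$;*
- *larger than $2^n$ for all large $n$ if $f=f_3$.*

*Proof.* Insert the table of Example 3.5 into Theorems 7.2 and 7.3. For the upper bounds, use the second term of the minimum. ∎

## 8. Conclusion

For the full-Newton step IIPM with centering in every iteration, the $(1/t^2)$-bounded class of [5] can be enlarged to all Hölder kernel functions and no further, if the order $n$ is to be kept. The behavior of $\psi$ near $0$ and $\infty$ plays no role. Outside this class the method can have any polynomial order above $n$, or fail to be polynomial, even with the best barrier update and threshold.

Three questions remain. When centering may be skipped, we have not decided whether a kernel function that is only right Hölder can attain the order $n$. The two bounds of Theorem 7.2 evaluate $D_\psi$ at different arguments, so they need not match when $D_\psi$ grows irregularly or very fast. Finally, our lower bounds do not cover parameters that depend on the data or on $\epsilon$, or that change during the run.
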